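# Piecewise Smooth Moreau–Yosida Gradients Arise Locally from Smooth Programs with Nonnegativity Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several constraint qualifications are known under which the gradient $g$ of the Moreau–Yosida regularization $\eta$ of a nonsmooth convex program is piecewise smooth. We give a condition that is necessary as well as sufficient. Near a given point, $g$ is piecewise $C^1$ if and only if $\eta(x)=\min_{z\ge0}F(x,z)$ for a $C^2$ function $F$ that is strongly convex in finitely many variables $z$. If the generalized Hessians of $\eta$ at the point are positive definite, $F$ can be taken jointly strongly convex. Nothing is assumed about the shape of the regions on which the pieces are active. The theorem holds for every $C^1$ function $\eta$, and it shows that a function with a piecewise $C^1$ gradient is locally piecewise $C^2$.

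*Key Words:* Moreau–Yosida regularization; Piecewise $C^k$ functions; Constraint qualifications; Value functions; Whitney extension.

*AMS Subject Classification:* 90C25; 90C31; 49J52.

## 1. INTRODUCTION

This paper concerns the convex program

$$\min f_0(x)\quad\text{s.t. } f_i(x)\le0,\ i=1,\dots,m,\quad Ax=b,\tag{1}$$

whose data are finite but need not be differentiable. Let $f$ be the sum of $f_0$ and the indicator function of the feasible set, assumed nonempty. For a symmetric positive definite matrix $M$, the Moreau–Yosida regularization

$$\eta(x)=\min_y\Big\{f(y)+\tfrac12\|y-x\|_M^2\Big\}\tag{2}$$

has the same minimizers as $f$ and a Lipschitz gradient $g=\nabla\eta$. The analysis of Newton's method for $\eta$ requires more, and a standard route is to prove that $g$ is piecewise $C^1$.

This has been done under progressively weaker qualifications. Pang and Ralph (1996) treated projections, and Sun and Han (1997) finite maxima, under the constant rank condition (CRCQ). Mifflin et al. (1999) treated piecewise $C^2$ objectives under an affine independence condition (AIPCQ). Meng and Zhao (2004) added smooth inequality constraints under its generalization (GAIPCQ). Later work obtained the weaker property of semismoothness by other means (Meng et al., 2005; Bolte et al., 2009). All these rank conditions are only sufficient. They leave open which structure is actually responsible for piecewise smoothness.

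The simplest such structure is a representation

$$\eta(x)=\min\{F(x,z): z\in R^q,\ z\ge0\},\tag{3}$$

with $F$ of class $C^2$ and strongly convex in $z$. Program (3) satisfies the linear independence qualification and the strong second-order condition, so classical sensitivity theory applies to it (Robinson, 1980; Jittorntrum, 1984). We prove that, locally, there is no other source of piecewise smoothness.

*The gradient $g$ is piecewise $C^1$ near $\bar x$ if and only if $\eta$ has a representation (3) near $\bar x$. If the generalized Hessians of $\eta$ at $\bar x$ are positive definite, $F$ can be chosen strongly convex in $(x,z)$.*

Thus, whenever one of the above qualifications yields piecewise smoothness, it reduces to linear independence after variables are added. This is an existence theorem, and we do not claim an efficient construction of $F$.

The closest earlier results that we know are of two kinds. Baes et al. (2008) and Hempel et al. (2015) realize continuous, respectively piecewise affine, maps through *solutions* of parametric convex programs. In (3), by contrast, $g$ must be the gradient of the optimal *value*, and the data must be smooth. The other results concern polyhedral regions and quadratic pieces. Chua and Curtin (1978) realize piecewise affine gradient maps by resistive circuits. Representations of piecewise linear-quadratic functions appear in Rockafellar and Wets (1998, Example 11.18), Aravkin et al. (2013) and Cui et al. (2020). In our setting the regions may be curved or mutually tangent, and may have infinitely many components. The main difficulty is to obtain a continuous Hessian for $F$ with finitely many variables.

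Section 2 collects basic facts. Section 3 shows that the symmetry of $g'$ can be accounted for by finitely many complementary pairs of functions. Section 4 gives a piecewise linear construction that will supply convexity. Section 5 proves the main theorem, and Sec. 6 concludes.

## 2. DEFINITIONS AND BASIC PROPERTIES

We write $\psi'$ for a Jacobian and $u^\pm=\max(\pm u,0)$. The set $\partial_Bg(x)$ of generalized Hessians consists of all limits of $g'(y)$ as $y\to x$ through points of differentiability.

**Definition 2.1.** A continuous map $\psi$ on an open set is $PC^k$ if there are finitely many $C^k$ maps $\psi_i$, its *pieces*, with $\psi(x)\in\{\psi_i(x)\}_i$ for all $x$. It is $PL$ if the pieces can be taken linear.

We use the following standard facts (see Scholtes, 2012, for those on selections).

- $PC^1$ maps are locally Lipschitz, and are closed under composition, maxima and minima.
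- The sets $D_i=\operatorname{cl}\operatorname{int}\{\psi=\psi_i\}$ cover the domain. Near $x$, only the pieces with $x\in D_i$ are needed. For these, $\|\psi_i'(x)\|$ is at most the Lipschitz constant of $\psi$.
- On a convex set, a continuous selection of finitely many $L$-Lipschitz maps is $L$-Lipschitz.
- Every $PL$ function on $R^n$ is a finite max–min of linear functions.
- Two Lipschitz maps have the same derivative almost everywhere (a.e.) on the set where they agree.

We also need three results on a compact set $S$ (Whitney, 1934; Stein, 1970, Ch. VI). Let $d=\operatorname{dist}(\cdot,S)$.

**(W1)** There is a Lipschitz function $\tilde d$, smooth off $S$, with $d\le\tilde d\le Cd$.

**(W2)** A continuous function on $S$ has a continuous extension $t$, smooth off $S$, with $d\,\|\nabla t\|\to0$ as $d\to0$.

**(W3)** Prescribe continuous values, gradients and symmetric Hessians on $S$. Suppose that, uniformly for $w,\tilde w\in S$, the Taylor remainders are $o(\|w-\tilde w\|^2)$ for the values and $o(\|w-\tilde w\|)$ for the gradients. Then the data are those of a $C^2$ function.

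The next notion is a variant of the abs-normal form of Griewank (2013).

**Definition 2.2.** Functions $u_1,\dots,u_p$ form a *chain* near $0$ if
$$u_k=c_k+\ell_k(u_1^+,u_1^-,\dots,u_{k-1}^+,u_{k-1}^-),$$
where $c_k\in C^1$, $c_k(0)=0$, and $\ell_k$ is linear. The chain is *linear* if all $c_k$ are linear. The vector $(x,a,b)=(x,u^+(x),u^-(x))$ solves the *chain equations*

$$a_k-b_k-c_k(x)-\ell_k(a_1,b_1,\dots,a_{k-1},b_{k-1})=0,\qquad k=1,\dots,p.\tag{4}$$

**Lemma 2.1.** *Finitely many $PC^1$ functions vanishing at $0$ belong to a common chain near $0$. Finitely many $PL$ functions belong to a common linear chain.*

*Proof.* Chains can be concatenated, and $\max(s,t)=t+(s-t)^+$. So it suffices to build one function $h$ from $C^1$ functions vanishing at $0$, using linear operations and maxima. In the $PL$ case the max–min representation does this with linear functions.

In general, let $h_1,\dots,h_m$ be the pieces of $h$ on a small ball, with $h_i(0)=0$. Put $\bar h=h+\sum_{j<l}|h_j-h_l|$. Let $\sigma$ consist of an index $i$ and a choice of signs $d_{jl}=\pm(h_j-h_l)$. Let $O_\sigma$ be the interior of the set where $h=h_i$ and all $d_{jl}\ge0$, and put $\bar h_\sigma=h_i+\sum d_{jl}$. The closures of the $O_\sigma$ cover the ball. Let $\omega$ be a continuous nondecreasing modulus of continuity for all $\nabla d_{jl}$.

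Take $y\in O_\sigma$ and any $x$. Move along $[y,x]$ to the last point where $h=h_i$, pass to a piece that is active there and further on, and repeat. This gives distinct indices leading from $i$ to an index active at $x$. For consecutive indices $j,l$, the function $d_{jl}$ is nonnegative at $y$ and vanishes at a later point of the segment. Its slope along the segment is therefore at most $\omega(\|x-y\|)$, so $d_{jl}(x)\le\omega(\|x-y\|)\|x-y\|$. The corresponding numbers $|d_{jl}(x)|$ add up to at least $|h(x)-h_i(x)|$. Hence
$$\bar h(x)-\bar h_\sigma(x)=h(x)-h_i(x)+\sum_{j<l}\big(|d_{jl}(x)|-d_{jl}(x)\big)\ge-m\,\omega(\|x-y\|)\|x-y\|.$$

Apply (W1) to $\operatorname{cl}O_\sigma$ and put $\delta_\sigma=m\int_0^{2\tilde d}\omega$. This is a $C^1$ function, and $\bar h\ge\bar h_\sigma-\delta_\sigma$ with equality on $\operatorname{cl}O_\sigma$. So near $0$, $\bar h$ is the maximum of the functions $\bar h_\sigma-\delta_\sigma$ with $0\in\operatorname{cl}O_\sigma$. □

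**Lemma 2.2.** *For a linear chain and $c>0$, there are $\varepsilon_k>0$ such that $c\|x\|^2+2\sum_k\varepsilon_ka_kb_k$ is positive definite on the subspace defined by* (4).

*Proof.* We have $4a_kb_k=(a_k+b_k)^2-(a_k-b_k)^2$, and by (4), $a_k-b_k$ is linear in the earlier variables. Choose $\varepsilon_1,\varepsilon_2,\dots$ small enough in turn. □

## 3. REDUCTION OF ISOTROPIC FORMS

**Definition 3.1.** A *form* on an open set is a finite formal sum $\sum_jt_j\,da_j\wedge db_j$, with $t_j$ continuous and $a_j,b_j$ real $PC^1$ functions. The symbols $da$, one for each function $a$, are independent generators. The only rule is $da\wedge db=-db\wedge da$. The following forms are *elementary*:

**(E1)** $t\,da\wedge db$, where $ab=0$;

**(E2)** $\sum_jt_j\,da_j\wedge db$, where $\sum_jt_j\nabla a_j=0$ a.e.

A form is *reducible at $x$ with bound $K$* if near $x$ it is a sum of elementary forms in which the total number of terms, the coefficients, the numbers of pieces and the Lipschitz constants are all bounded by $K$.

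Modulo (E2), the symbols obey linearity and the chain rule for $C^1$ outer functions. For a $PC^1$ map $\Theta$ and a continuous skew-symmetric matrix function $T$, put
$$\Theta^*T=\sum_{i,j}T_{ij}(\Theta)\,d\Theta_i\wedge d\Theta_j .$$
We call $\Theta$ *isotropic* if $\Theta'^{\,T}T(\Theta)\Theta'=0$ a.e. Our aim is to prove that $\Theta^*T$ is then reducible.

**Lemma 3.1.** *(a) Composition with a $PC^1$ map $\rho$ preserves isotropy of maps and reducibility of forms.*

*(b) Let $\Theta_{00},\Theta_{10},\Theta_{01},\Theta_{11}$ be $PC^1$. Suppose that at each point either $(\Theta_{00},\Theta_{01})=(\Theta_{10},\Theta_{11})$ or $(\Theta_{00},\Theta_{10})=(\Theta_{01},\Theta_{11})$. Then $\Theta_{11}^*T-\Theta_{10}^*T-\Theta_{01}^*T+\Theta_{00}^*T$ is reducible.*

*The resulting bounds depend only on the given bounds, dimensions, numbers of pieces and Lipschitz constants, and on the size of $T$.*

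*Proof.* (a) Property (E1) is clearly preserved. A relation in (E2) holds everywhere on $D_i$ for the $i$th piece of the map $(a_j)_j$. Almost everywhere on $\rho^{-1}(D_i)$ we may differentiate the composition using that piece, so the relation is preserved. The same argument applies to isotropy.

(b) Put $V=\Theta_{10}-\Theta_{00}$, $U=\Theta_{01}-\Theta_{00}$, $T_0=T(\Theta_{00})$, $T_V=T(\Theta_{10})-T_0$ and $T_U=T(\Theta_{01})-T_0$. Then
$$V_iU_j=0,\qquad \Theta_{11}=\Theta_{00}+V+U,\qquad T(\Theta_{11})=T_0+T_V+T_U.$$
Expand the alternating sum modulo (E2). The terms with $T_0$ give $2\sum(T_0)_{ij}\,dV_i\wedge dU_j$, a sum of forms (E1). Every remaining term with $T_V$ contains a factor $dU_j$. It is of type (E2), since $U$ vanishes near each point where $T_V\ne0$. The terms with $T_U$ are treated in the same way. □

The induction will use cells resembling the Lipschitz cells of tame geometry (Kurdyka, 1992). Our cells, however, may be pinched along arbitrary closed sets, so we must record the values of the map on their floors. We write $x^k=(x_1,\dots,x_k)$.

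**Definition 3.2.** A *tower* consists of a $PC^1$ map $\Phi_n$ on $R^n$ and, for $k=1,\dots,n$:

- real $PC^1$ functions $\alpha_k\le\beta_k$ on $R^{k-1}$;
- a $PC^1$ map $X_k:R^{k-1}\to R^{k-1}$;
- $C^1$ maps $\varphi_{k1},\dots,\varphi_{km_k}$ on $R^k$.

These determine $C_0=R^0$ and
$$C_k=\{(s,t):s\in C_{k-1},\ \alpha_k(s)\le t\le\beta_k(s)\},\qquad \Phi_{k-1}(s)=\big(X_k(s),\alpha_k(s),\Phi_k(s,\alpha_k(s))\big).$$
We require:

**(T1)** $X_k(s)=s$ on $\operatorname{int}C_{k-1}$.

**(T2)** If $(s,t)\in C_k$ and $\alpha_k(s)<\beta_k(s)$, then $\Phi_k(s,t)=\varphi_{ki}(X_k(s),t)$ for some $i$.

**(T3)** Some linear map $P$ satisfies $P\circ\varphi_{ni}=\mathrm{id}$ for all $i$.

The *type* of the tower is $(m_n,\dots,m_1)$. Types are ordered lexicographically.

Define the $PC^1$ retraction $r_k:R^k\to C_k$ by $r_k(s,t)=(\bar s,\bar t)$, where $\bar s=r_{k-1}(s)$ and $\bar t$ is the point of $[\alpha_k(\bar s),\beta_k(\bar s)]$ nearest to $t$. Let $E$ be the closed set of those $e\in\operatorname{cl}\operatorname{int}C_n$ such that, for every $k$, all $\varphi_{ki}$ have the same 1-jet (value and derivative) at $e^k$. A map is *flat* at a point of a set if it vanishes there and its Lipschitz constants on shrinking relative neighborhoods tend to zero.

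**Lemma 3.2.** *For $e\in E$, the map $\Phi_k-\varphi_{k1}$ is flat on $C_k$ at $e^k$.*

*Proof.* We use induction on $k$. We may assume that $\Phi_{k-1}$ is strictly differentiable at $e^{k-1}$ relative to $C_{k-1}$; this is vacuous for $k=1$. The projection $O$ of $\operatorname{int}C_k$ is open and has $e^{k-1}$ in its closure. On $O$ we have $X_k=\mathrm{id}$ and $\alpha_k<\beta_k$. As $X_k$ is part of $\Phi_{k-1}$, it follows that $X_k-\mathrm{id}$ is flat. It therefore suffices to prove flatness of
$$\Psi(s,t)=\Phi_k(s,t)-\varphi_{k1}(X_k(s),t).$$

The maps $\Psi_i(s,t)=(\varphi_{ki}-\varphi_{k1})(X_k(s),t)$ are flat. If $\alpha_k<\beta_k$ at $e^{k-1}$, then $\Psi$ is locally a selection of them.

Otherwise $e_k=\alpha_k(e^{k-1})$. The map $\Psi_0(s)=\Psi(s,\alpha_k(s))$ is a $C^1$ function of $\Phi_{k-1}(s)$, so it is strictly differentiable at $e^{k-1}$. On $O$ it is a selection of the flat maps $\Psi_i(s,\alpha_k(s))$. Hence its value and derivative at $e^{k-1}$ vanish, and it is flat. Now $\Psi$ is a selection of $\Psi_0,\dots,\Psi_{m_k}$.

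In both cases $\Psi$ is a continuous selection of flat maps. Joining two points of $C_k$ by the image of their segment under $r_k$ proves that $\Psi$ is flat. □

**Proposition 3.1.** *For all $n$ and $N$ there is $K$ with the following property. Let $\Theta$ be an isotropic $PC^1$ map near $y\in R^n$. Suppose that its numbers of components and pieces, its Lipschitz constant and $\|T(\Theta)\|$ are at most $N$ near $y$. Then $\Theta^*T$ is reducible at $y$ with bound $K$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. For fixed $n$ we prove the following by induction on the type.

**(A)** *For each type and each $N$ there is $K$ such that the conclusion holds whenever $y\in C_n$ and $\Theta=G\circ\Phi_n\circ r_n$. Here $G\in C^1$, the tower has the given type, the maps $\Phi_n,X_k,\alpha_k,\beta_k$ have at most $N$ pieces, and $\alpha_k,\beta_k$ are $N$-Lipschitz.*

No bound is imposed on the derivatives of $G$, $\Phi_n$, $X_k$ or $\varphi_{ki}$. Assertion (A) suffices. Indeed, take for $C_n$ a small cube about $y$, with $X_k=\mathrm{id}$ and $\Phi_n=(\mathrm{id},\Theta)$ on the cube, and let the $\varphi_{ki}$ be the pieces of $\Phi_k$. Below, *controlled* means bounded in terms of $n$, $N$ and the type.

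*Case i: $y\notin E$.* Choose $k$ such that the $\varphi_{ki}$ do not all have the same 1-jet at $y^k$. If there is no such $k$, then $y\notin\operatorname{cl}\operatorname{int}C_n$, and we take $k=n$. Group the indices $i$ into classes according to these jets. Consider in $R^k$ the sets

- $\{x_j=\psi(x^{j-1})\}$, where $j\le k$ and $\psi$ is a piece of $\alpha_j\circ r_{j-1}$ or $\beta_j\circ r_{j-1}$;
- $\{\varphi_{ki}=\varphi_{ki'}\}$, where $i$ and $i'$ lie in different classes.

Near $y^k$ these sets are contained in a controlled number of $C^1$ hypersurfaces through $y^k$. We give each nearby point $x$ off the hypersurfaces a label, which is locally constant.

- If $x_j<\alpha_j(r_{j-1}x^{j-1})$ or $x_j>\beta_j(r_{j-1}x^{j-1})$ for some $j\le k$, the label is *outer*. It records the first such $j$ and the side.
- Otherwise $x\in\operatorname{int}C_k$. The label is *inner*, and it is the unique class containing an $i$ with $\Phi_k(x)=\varphi_{ki}(x)$.

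We work so close to $y^k$ that every label which occurs accumulates at $y^k$. Any inner label then has fewer than $m_k$ elements.

Some direction makes an angle with each tangent hyperplane that is bounded below in terms of $k$ and the number of hyperplanes. Rotate $R^k$ so that this is the last axis, and write $(s,t)$ for the new coordinates and $(s_0,t_0)$ for $y^k$. Over a small cube in $s$, the hypersurfaces are graphs with controlled Lipschitz constants. Add the graph $t=t_0$ and sort the graphs pointwise. This gives $PC^1$ functions $\xi_1\le\dots\le\xi_L$, all equal to $t_0$ at $s_0$.

Each nonempty open vertical segment between $\xi_l$ and $\xi_{l+1}$ carries one label. The product of $\xi_{l+1}-\xi_l$ with the indicator of a given label is continuous in $s$, hence $PC^1$. Adding these products successively to $\xi_l$ subdivides the band. So we may assume that each open band $\{\xi_l<t<\xi_{l+1}\}$ carries at most one label. This also holds for the two connected extreme bands, which we bound by $\xi_0=t_0-\delta$ and $\xi_{L+1}=t_0+\delta$, with $\delta$ small and the cube smaller still.

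Let $\pi_l$, $\mu_l$ and $\rho_l$ be the maps of $R^n$ that replace $t$ by $\xi_l$, by $\min(t,\xi_l)$, and by the nearest point of $[\xi_l,\xi_{l+1}]$, respectively. For $1\le l\le L$, Lemma 3.1(b) applies to
$$(\Theta\pi_l,\ \Theta\mu_l,\ \Theta\rho_l,\ \Theta\mu_{l+1}).$$
Near $y$ we have $\mu_1=\rho_0$ and $\mu_{L+1}=\mathrm{id}$. The map $\pi_l$ factors through $R^{n-1}$, so $(\Theta\pi_l)^*T$ is reducible by induction on $n$ and Lemma 3.1(a). The same is true for an empty open band. It remains to reduce $(\Theta\rho_l)^*T$ for the labelled bands.

Suppose the label is outer, with index $j$. Let $\sigma$ replace the original coordinate $x_j$ by the corresponding bound $\alpha_j(r_{j-1}x^{j-1})$ or $\beta_j(r_{j-1}x^{j-1})$. Then $\sigma$ fixes $y$ and factors through $R^{n-1}$. Also $\Theta\sigma=\Theta$ on every nondegenerate vertical segment of the band. Let $\pi$ be one of $\pi_l,\pi_{l+1}$ that fixes $y$. Lemma 3.1(b) applies to
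$$(\Theta\sigma\pi,\ \Theta\pi,\ \Theta\sigma\rho_l,\ \Theta\rho_l).$$
The first three maps factor through $R^{n-1}$, so $(\Theta\rho_l)^*T$ is reducible.

Suppose the label is an inner class $I$. Form a new tower in the rotated coordinates, as follows.

- Below level $k$, take the small cube, with $X_j=\mathrm{id}$.
- At level $k$, take the band $[\xi_l,\xi_{l+1}]$, with $X_k=\mathrm{id}$ and the maps $\varphi_{ki}$, $i\in I$. Extend $\xi_l,\xi_{l+1}$ outside the cube by projecting onto it.
- Compose $\Phi_n$, and $\alpha_j,\beta_j,X_j$ for $j>k$, with the old retraction $r_k$ acting on the first $k$ variables. Retain the $\varphi_{ji}$ for $j>k$.
- For $j<k$, let the $\varphi_{ji}$ be all the pieces of the resulting $\Phi_j$.

The open band lies in the old $\operatorname{int}C_k$, where $r_k$ is the identity. This gives (T1) above level $k$ and, by continuity, (T2) at level $k$. Condition (T2) above level $k$ and condition (T3) are inherited. Near $y$, the map associated with the new tower and $G$ is $\Theta\rho_l$. Its type is smaller, since it begins with $(m_n,\dots,m_{k+1},|I|)$. The remaining entries and all bounds are controlled, so only finitely many types occur. The induction hypothesis completes Case i with a controlled bound.

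*Case ii: $y\in E$.* Put
$$Y=P\circ\Phi_n\circ r_n,\quad \vartheta=G\circ\varphi_{n1},\quad \Psi=\Theta-\vartheta\circ Y,\quad Z=(Y,\Psi),\quad E'=r_n^{-1}(E).$$
By Lemma 3.2 and (T3), the maps $Y-\mathrm{id}$, $\Theta-\vartheta$ and $\Psi$ are flat on $C_n$ at each $e\in E$. Open subsets of $C_n$ accumulate at $e$. For $e$ near $y$ it follows that
$$\|\vartheta'(e)\|\le N,\qquad \vartheta'(e)^TT(\Theta(e))\,\vartheta'(e)=0 .$$
Thus $Z$ has a controlled Lipschitz constant near $y$. By the chain rule it suffices to reduce $Z^*S$, where
$$S(v,\psi)=J^TT(\vartheta(v)+\psi)J,\qquad J=(\vartheta'(v)\ \ I).$$
The upper left block $S_{YY}(Z)$ vanishes on $E'$ near $y$.

Take a small ball $\Omega$ about $y$. By compactness there is a nondecreasing function $\varepsilon(\cdot)$, with values in $(0,1]$ and limit $0$ at $0$, having the following property. For $x\in\Omega\setminus E'$ and $\varepsilon=\varepsilon(\operatorname{dist}(x,E'))$, the map $\Psi$ is $\varepsilon$-Lipschitz and $\|S_{YY}(Z)\|\le\varepsilon$ near $r_n(x)$.

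Let $s_i=1$ for the components of $Y$ and $s_i=\varepsilon$ for those of $\Psi$. Put
$$\hat Z_i=Z_i/s_i,\qquad \hat S_{ij}=s_is_jS_{ij}/\varepsilon ,$$
regarding $\hat S$ as a function of $\hat Z$. The map $\hat Z$ is an isotropic $C^1$ function of $\Phi_n\circ r_n$, and $\hat Z$, $\hat S$ have controlled bounds near $r_n(x)\notin E$. Apply Case i there and compose with $r_n$. We find that $\hat Z^*\hat S$ is reducible at $x$, with a controlled bound independent of $x$.

We now patch these reductions. Restrict each to a neighborhood of $x$ inside $\Omega$ and inside the ball of radius $\frac12\operatorname{dist}(x,E')$, on which the pieces have controlled gradients. Choose a Whitney cover of $\Omega\setminus E'$ by balls $B_\nu$ such that:

- the closed doubled balls $2B_\nu$ form a locally finite family, and each lies in one of these neighborhoods;
- the family splits into a number of subfamilies, depending only on $n$, in each of which the doubled balls are disjoint.

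Such a cover is obtained by packing balls whose radii are a small multiple of the local Lebesgue number. The number $\varepsilon_\nu$ attached to $B_\nu$ tends to zero as $B_\nu$ approaches $E'$.

Number the functions in each reduction, and record which function occupies which place. The number of resulting patterns is controlled, so we may assume the pattern is constant in each subfamily. Take a partition of unity $\chi_\nu$ subordinate to the $B_\nu$. Take smooth cutoffs $\hat\chi_\nu$, equal to $1$ on $B_\nu$ and supported in $2B_\nu$, with gradients of the order of the inverse radius.

Within a subfamily, combine corresponding functions $a_\nu$ and coefficients $t_\nu$ into
$$a^\sharp=\sum_\nu\varepsilon_\nu^{1/3}\hat\chi_\nu\,(a_\nu-c_\nu),\qquad t^\sharp=\sum_\nu\varepsilon_\nu^{1/3}\chi_\nu t_\nu ,$$
where $c_\nu$ is the value of least modulus of $a_\nu$ on $2B_\nu$. The function $t^\sharp$ is continuous on $\Omega$.

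Keep only the pieces of $a_\nu$ that are active somewhere in $2B_\nu$, repeating some so that their number is constant. They differ from $c_\nu$ by a controlled multiple of the radius. The sum formed with the $i$th pieces therefore has gradient $O(\varepsilon_\nu^{1/3})$ on $2B_\nu$, and it extends by zero to a $C^1$ function across $E'$. Thus $a^\sharp$ is $PC^1$ with controlled bounds.

The operation $\sharp$ preserves (E1), by the choice of $c_\nu$. It preserves (E2), since $\hat\chi_\nu=1$ on $B_\nu$. It also preserves the formal identity, which is linear in the coefficients. So for each subfamily the form
$$\sum_{i,j}\hat S_{ij}^\sharp\,d\hat Z_i^\sharp\wedge d\hat Z_j^\sharp\tag{5}$$
is reducible with a controlled bound.

Finally fix $i,j$, ordered so that $s_j\le s_i$. For each subfamily put $\tau=\sum_\nu\varepsilon_\nu^{-1/3}s_j\chi_\nu S_{ij}(Z)$. This is continuous and controlled, because $s_jS_{ij}(Z)=O(\varepsilon_\nu)$ on $B_\nu$. Almost everywhere,
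$$S_{ij}(Z)\nabla Z_j=\sum_{\text{subfamilies}}\tau\,\nabla\hat Z_j^\sharp,\qquad \tau\,\nabla Z_i=\hat S_{ij}^\sharp\,\nabla\hat Z_i^\sharp .$$
On $E'$ both sides of each relation vanish. Hence $Z^*S$ differs from the sum of the forms (5) by forms (E2) with controlled bounds. This proves (A). □

## 4. PIECEWISE LINEAR ISOMETRIES

The construction here follows the scheme of Nash (1956): patch local solutions approximately, and correct the error with a component held in reserve. Piecewise linear isometries go back to Zalgaller (1958). We also use the Gaussian kernels of Schoenberg (1938) and the triangulation of Freudenthal (1942).

Call two vectors in $Z^m$ *neighbors* if their difference lies in $\{0,1\}^m\cup\{0,-1\}^m$.

**Lemma 4.1.** *For $m\ge2$ there are an inner product $\mathcal B$ on $R^m$ and $\delta>0$ with the following property. Let $N\ge1$, and consider any set of integer vectors in $[0,N]^m$ with last coordinate $N$. Let $e$ be a symmetric function on pairs of neighbors with $|e(k,k')|\le\delta\|k-k'\|^2$. Then some positive semidefinite matrix $R$, indexed by this set, satisfies*
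$$R(k,k')=\mathcal B(k,k')+e(k,k')\ \text{ for neighbors},\qquad R(k,k')\ge\mathcal B(k,k')+\delta\|k-k'\|^2\ \text{ otherwise}.$$

*Proof.* Let $Q(d)=m\|d\|^2-(\sum d_j)^2$. For $d=k-k'$ we have $d_m=0$, so $Q(d)\ge\|d\|^2$. Let $s\in\{0,\dots,m-1\}$ be the residue of $\sum d_j$ modulo $m$, and put $\gamma(s)=s(m-s)$. Subtract an integer from all coordinates of $d$ to obtain $d'$ with sum $s$. Then
$$Q(d)-\gamma(s)=m\sum_jd_j'(d_j'-1).$$
This vanishes for neighbors. Otherwise it is at least $\max(2m,\|d\|^2-m^2)$.

On the cyclic group of order $m$, the second difference of $\gamma$ is $-2+2m\,1_{s=0}$. The nonconstant Fourier coefficients of $-\gamma$ are therefore $1/(1-\cos(2\pi j/m))\ge\frac12$. It follows that for large $\kappa_0$ the kernel
$$\kappa(k,k')=\kappa_0-\tfrac12\gamma(s)-\tfrac m4\,1_{s=0}+\tfrac m4\,1_{d=0}$$
satisfies $\kappa\succeq\frac m4I$.

Let $\mathcal B(k,k)=Q(k)+\Lambda k_m^2$ with $\Lambda\ge2\kappa_0$. Put $r_k=(\mathcal B(k,k)-\kappa_0)^{1/2}$ and $R_0(k,k')=r_kr_{k'}+\kappa(k,k')$. Then $R_0\succeq\frac m4I$, and
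$$R_0(k,k')-\mathcal B(k,k')=\tfrac12\big(Q(d)-\gamma(s)\big)-\tfrac m4\,1_{s=0,\,d\ne0}-\tfrac12(r_k-r_{k'})^2 .$$
The first two terms vanish for neighbors. For other pairs their sum is at least $2\delta\|d\|^2$, if $\delta$ is small. The last term is $O(\|d\|^2/\Lambda)$ uniformly in $N$, so it is at most $\delta\|d\|^2$ in modulus for large $\Lambda$.

Now change the entries of $R_0$ on neighbors to the required values. Each row changes in at most $2^m$ places, each time by at most $2\delta m$. For small $\delta$ the matrix remains positive semidefinite. □

**Proposition 4.1.** *Let $X\subset R^d$ be a finite union of polyhedral cones $C_i$. Let $\phi:X\to R$ equal $\frac12B_i(x,x)$ on $C_i$, with $B_i$ symmetric bilinear. Consider finitely many triples $(C,C',K)$, including all $(C_i,C_i,B_i)$, where $K$ is bilinear and each of $C,C'$ is a polyhedral cone contained in some $C_i$. Suppose that for some $c>0$ every triple satisfies*
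$$\phi(x)+\phi(y)-K(x,y)\ge c\|x-y\|^2\qquad(x\in C,\ y\in C').\tag{6}$$
*Then there is a $PL$ map $\zeta$ on $R^d$ such that $\|\zeta\|^2=2\phi$ on $X$ and, for every triple,*
$$\zeta(x)^T\zeta(y)\ge K(x,y)\qquad(x\in C,\ y\in C').\tag{7}$$

*Proof.* We use induction on $d$. The case $X=\{0\}$ is trivial. By (6), $\phi>0$ on $X\setminus\{0\}$.

*Step 1: solutions near a ray.* Fix $e\in X$ with $2\phi(e)=1$, and let $\pi$ be the orthogonal projection onto $e^\perp$. Only the cones containing $e$ matter near its ray. On such a cone $C_i$, write
$$x=te+J_iu,\qquad t=B_i(e,x),\quad u=\pi x,\quad J_iu=u-B_i(e,u)e .$$
Then $\phi(x)=\frac12t^2+\psi(u)$, where $\psi(u)=\frac12B_i(J_iu,J_iu)$. By polarization, $t$ and $\psi$ do not depend on $i$.

Consider a triple with $e\in C\cap C'$. If $K(e,e)<1$, then (7) will hold near $(e,e)$ by continuity. Otherwise $K(e,e)=1$. For $x,y$ with coordinates $(t,u)$, $(t',v)$ we can then write
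$$K(x,y)=tt'-t'\ell(u)-t\ell'(v)+K'(u,v),$$
with $\ell,\ell'$ linear and $K'$ bilinear. Put $t=t'=1$ in (6). For small $u\in\pi C$ and $v\in\pi C'$ this gives
$$\ell(u)+\ell'(v)+\psi(u)+\psi(v)-K'(u,v)\ge c\|u-v\|^2 .$$
Hence $\ell\ge0$ on $\pi C$ and $\ell'\ge0$ on $\pi C'$. Moreover (6) holds for $\psi$ and the triple $(\Gamma,\Gamma',K')$, where $\Gamma=\pi C\cap\ker\ell$ and $\Gamma'=\pi C'\cap\ker\ell'$. For the triples $(C_i,C_i,B_i)$ we have $\ell=\ell'=0$. So the induction hypothesis applies in $e^\perp$ and gives a map $\zeta'$.

Put $\zeta_e(x)=(t,\zeta'(u))$. Then $\|\zeta_e\|^2=2\phi$ on the cones containing $e$, and
$$\zeta_e(x)^T\zeta_e(y)-K(x,y)=t'\ell(u)+t\ell'(v)+\big[\zeta'(u)^T\zeta'(v)-K'(u,v)\big].$$
The bracket is nonnegative on $\Gamma\times\Gamma'$. By Hoffman's (1952) error bound, $\operatorname{dist}(u,\Gamma)=O(\ell(u))$ and $\operatorname{dist}(v,\Gamma')=O(\ell'(v))$. So the bracket is at least $-O(\|v\|\ell(u)+\|u\|\ell'(v))$. Thus (7) holds for $x,y$ in a conic neighborhood of $e$.

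*Step 2: approximate patching.* Apply Step 1 to $\phi^0=\phi-\frac c2\|\cdot\|^2$ and $K^0(x,y)=K(x,y)-c\,x^Ty$, which satisfy (6) with $c/2$. Define $B_i^0$ likewise. By compactness we obtain finitely many local solutions $\zeta_\alpha$ on conic open sets $U_\alpha$ covering $X\setminus\{0\}$. Choose functions $\chi_\alpha\ge0$, homogeneous of degree zero, Lipschitz on the unit sphere and supported in $U_\alpha$, with $\sum\chi_\alpha^2=1$ on $X\setminus\{0\}$.

Take a complete simplicial fan $\Sigma$ such that each given cone is a union of cones of $\Sigma$, and each $\zeta_\alpha$ is linear on the cones of $\Sigma$ in its domain. Let $\lambda_1,\dots,\lambda_m$ be the $PL$ coordinate functions relative to its generators. Put $k_j=\lambda_1+\dots+\lambda_j$, and let
$$X_N=\{a\in X:k(a)\in Z^m,\ k_m(a)=N\}.$$
For $a,b\in X_N$ write $|ab|=\|k(a)-k(b)\|$. Then $\|a\|$ is of order $N$ and $\|a-b\|=O(|ab|)$. Call $a,b$ *adjacent* if $k(a),k(b)$ are neighbors and $a,b$ lie in one cone of $\Sigma$ contained in some $C_i$.

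With $\rho=(2\phi^0)^{1/2}$ and $\Delta_\alpha=1-\zeta_\alpha(a)^T\zeta_\alpha(b)/(\rho(a)\rho(b))$, define
$$G^0(a,b)=\rho(a)\rho(b)\Big[1-\frac1N+\frac1N\sum_\alpha\chi_\alpha(a)\chi_\alpha(b)e^{-N\Delta_\alpha}\Big].$$
This matrix is positive semidefinite by Schur's product theorem. Also
$$0\le1-\sum_\alpha\chi_\alpha(a)\chi_\alpha(b)=\tfrac12\sum_\alpha(\chi_\alpha(a)-\chi_\alpha(b))^2=O(|ab|^2/N^2).$$
For $a\in C$ and $b\in C'$, the nonzero terms have $0\le\Delta_\alpha\le1-K^0(a,b)/(\rho(a)\rho(b))$. Using $e^{-s}\ge1-s$, we get
$$G^0(a,b)\ge K^0(a,b)-O(|ab|^2/N).\tag{8}$$

For adjacent points, polarization gives $\zeta_\alpha(a)^T\zeta_\alpha(b)=B_i^0(a,b)$ in each nonzero term. Hence $\Delta_\alpha=O(|ab|^2/N^2)$ and
$$G^0(a,b)=B_i^0(a,b)+O(|ab|^2/N).\tag{9}$$
For large $N$ some term is nonzero. Therefore $B_i^0(a,b)\ge K^0(a,b)$ for adjacent $a\in C$, $b\in C'$.

*Step 3: correction.* Put the functions $k_j$ in a linear chain, and let $\hat x=(x,u^+(x),u^-(x))$. The polar form $\mathcal Q$ of the quadratic form in Lemma 2.2 satisfies $\mathcal Q(\hat x,\hat y)\ge c\,x^Ty$, with equality for $x=y$. Since $k(x)$ is linear in $\hat x$, we can subtract a small multiple $\theta>0$ of $\mathcal B(k,k)$ and retain positive definiteness. This gives a $PL$ map $\xi$, independent of $N$, such that
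$$\theta\mathcal B(k(x),k(y))+\xi(x)^T\xi(y)\ge c\,x^Ty,\quad\text{with equality for }x=y.\tag{10}$$

Fix $N$ large. Apply Lemma 4.1 with $e=(B_i^0-G^0)/\theta$ on adjacent pairs, which (9) permits, and with $e=\delta|ab|^2$ on other neighbors. Write $G^0+\theta R$ as the Gram matrix of vectors $\zeta^0(a)$. By (8) and the end of Step 2,
$$\zeta^0(a)^T\zeta^0(b)\ge K^0(a,b)+\theta\mathcal B(k(a),k(b))\qquad(a\in C,\ b\in C').\tag{11}$$
For adjacent points equality holds with $B_i^0$ in place of $K^0$.

For $k_m(x)=N$ and $0\le\tau<1$, define $x_\tau$ by $k_j(x_\tau)=\lfloor k_j(x)+\tau\rfloor$. These points lie in the smallest cone of $\Sigma$ containing $x$, and they are pairwise adjacent when $x\in X$. Their mean over $\tau$ is $x$, and the mean of $k(x_\tau)$ is $k(x)$.

Set $\zeta^0=0$ at lattice points outside $X$, put $\zeta^0(x)=\int_0^1\zeta^0(x_\tau)\,d\tau$, and extend by positive homogeneity. This map is $PL$. By bilinearity, (11) extends to $C\times C'$, and $\|\zeta^0\|^2=2\phi^0+\theta\mathcal B(k,k)$ on $X$. By (10), $\zeta=(\zeta^0,\xi)$ has the required properties. □

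## 5. SMOOTH REPRESENTATION OF $\eta$

In the next two lemmas, $\eta$ is a $C^1$ function with $PC^1$ gradient $g$ near $0$, and $\eta(0)=0$, $g(0)=0$.

**Lemma 5.1.** *There are a chain $u$ containing the components of $g$, continuous functions $t_k$, and a continuous symmetric matrix function $W$, such that*
$$w(x)=(x,u^+(x),u^-(x)),\qquad \theta(x)=\big(g(x),\,(t_k(x)u_k^-(x))_k,\,0\big)$$
*are Lipschitz near $0$ and $\theta'=Ww'$ a.e. For every such $W$, some $C^2$ function $F_0$ satisfies, for $x$ near $0$,*
$$F_0(w(x))=\eta(x),\qquad\nabla F_0(w(x))=\theta(x),\qquad\nabla^2F_0(w(x))=W(x).\tag{12}$$

*Proof.* Since $g'$ is symmetric a.e., Proposition 3.1 shows that $\sum_idg_i\wedge dx_i$ is reducible at $0$. Split the functions in each form (E1) into positive and negative parts. This turns the form into terms $t\,du^-\wedge du^+$, modulo (E2). If $u(0)\ne0$, such a term is itself of type (E2) near $0$. By Lemma 2.1 we can therefore choose a chain containing the $g_i$ such that
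$$\sum_idg_i\wedge dx_i+\sum_kt_k\,du_k^-\wedge du_k^+\tag{13}$$
is a sum of forms (E2), in which every function $a$ equals $a(0)+\ell_a^Tw$ for a constant vector $\ell_a$.

Changing $t_k$ outside $S_k=\{u_k^-=0\}$ changes (13) by a form (E2). By (W2) we may thus assume that $t_k$ is smooth off $S_k$, and that $\gamma_k=u_k^-\nabla t_k$ extends continuously by zero to $S_k$. Then $t_ku_k^-$ is Lipschitz, with gradient $t_k\nabla u_k^-+\gamma_k$ a.e. These formulas give a continuous matrix $\Gamma$ with $\theta'=\Gamma w'$ a.e.

Since $u_k^+=0$ near every point where $\gamma_k\ne0$, the form $\sum_{j,l}\Gamma_{jl}\,dw_l\wedge dw_j$ differs from (13) by forms (E2). So it is a sum of such forms. In this identity, replace $da\wedge db$ by the matrix $\ell_b\ell_a^T-\ell_a\ell_b^T$. Each form (E2) becomes $\ell\beta^T-\beta\ell^T$, with $\beta$ continuous and $\beta^Tw'=0$ a.e. Replacing $\ell_{w_l}$ by the $l$th unit vector only adds terms of the same kind. Hence
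$$\Gamma-\Gamma^T=B-B^T,\qquad B\text{ continuous},\quad Bw'=0\text{ a.e.}$$
The matrix $W=\Gamma-B$ is as required.

Now let $W$ be any such matrix, and put $\Delta=w(x)-w(y)$. Uniform continuity of $W$ gives
$$\theta(x)-\theta(y)-W(y)\Delta=o(\|x-y\|).$$
Since $u_k^-\nabla u_k^+=0$ a.e., we have $\nabla\eta=w'^{\,T}\theta$ a.e. The function
$$x\mapsto\eta(x)-\eta(y)-\theta(y)^T\Delta-\tfrac12\Delta^TW(y)\Delta$$
therefore has gradient $o(\|x-y\|)$ a.e., and so it is $o(\|x-y\|^2)$. These estimates are uniform, and $\|\Delta\|\ge\|x-y\|$. Apply (W3) to the image under $w$ of a small closed ball. □

Let $\mathcal Z$ be the set of vectors $w=(x,a,b)$ with $a,b\ge0$ and $a_kb_k=0$ for all $k$.

**Lemma 5.2.** *Suppose that $\eta$ is strongly convex near $0$. Then $W$ can be chosen so that the following holds. There are $c>0$ and a finite union $X\subset\mathcal Z$ of polyhedral cones, containing $w(x)$ for $x$ near $0$, such that*
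$$\tfrac12(w-\tilde w)^TW(0)(w-\tilde w)+\sum_kt_k(0)\,a_k\tilde b_k\ge3c\|w-\tilde w\|^2\qquad(w,\tilde w\in X).\tag{14}$$

*Proof.* On $\mathcal Z\times\mathcal Z$ we have $a_k\tilde b_k=(a_k-\tilde a_k)^+(b_k-\tilde b_k)^-$. So the left side of (14) equals $D(w-\tilde w)$, where $D$ is locally Lipschitz and positively homogeneous of degree two. Taylor's formula for $F_0$ gives
$$\eta(x)-\eta(y)-g(y)^T(x-y)=D(w(x)-w(y))+o(\|x-y\|^2)\qquad(x,y\to0).\tag{15}$$

Let $R(x)$ be the Jacobian of the left side of (4), and put $R_0=R(0)$. The equations are triangular, so $w\mapsto(x,R_0w)$ maps $\mathcal Z$ bijectively onto $R^{n+p}$ and has a $PL$ inverse $L$. Also $w(x)=L(x,e(x))$, where $e_k(x)=c_k(x)-\nabla c_k(0)^Tx$ is flat at $0$.

We claim that for some $c_1>0$, all $x$ near $0$ and all $y\in R^n$,
$$D(\Delta)\ge c_1\|\Delta\|^2,\qquad\Delta=w(x)-L(y,e(x)).\tag{16}$$
For $x,y$ in a small ball of radius $r$, this follows from (15) and strong convexity, because $L(y,e(x))-w(y)=o(\|x-y\|)$. By homogeneity it then holds for $x=0$ and all $y$. After decreasing $c_1$, it also holds for $\|y\|\ge r$ and $\|x\|$ small relative to $r$. This proves the claim.

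By compactness of the sphere, there is a finite union $\mathcal C$ of polyhedral cones that contains $\{D\le\frac12c_1\|\cdot\|^2\}$ and on which $D<c_1\|\cdot\|^2$ off the origin. Let $X_0$ consist of those $w\in\mathcal Z$ for which no $\tilde w\in\mathcal Z\setminus\{w\}$ satisfies both $R_0\tilde w=R_0w$ and $w-\tilde w\in\mathcal C$. By Fourier–Motzkin elimination, $X_0$ is a Boolean combination of homogeneous linear inequalities. So $X=\operatorname{cl}X_0$ is a finite union of polyhedral cones. By (16) it contains $w(x)$ for $x$ near $0$.

For $w\in X_0$, and by continuity for $w\in X$, every $\Delta=w-L(y,R_0w)$ satisfies $D(\Delta)\ge\frac12c_1\|\Delta\|^2$. An arbitrary $\tilde w=L(y,R_0\tilde w)\in\mathcal Z$ is within $O(\|R_0(w-\tilde w)\|)$ of $L(y,R_0w)$. Hence for large $\Lambda$,
$$D(w-\tilde w)+\tfrac\Lambda2\|R_0(w-\tilde w)\|^2\ge\tfrac14c_1\|w-\tilde w\|^2 .$$
Since $Rw'=0$ a.e., we may replace $W$ by $W+\Lambda R^TR$. This gives (14). □

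We can now prove the main result.

**Theorem 5.1.** *Let $\eta$ be a $C^1$ function near $\bar x\in R^n$, and let $g=\nabla\eta$. The following are equivalent.*

*(i) $g$ is $PC^1$ near $\bar x$.*

*(ii) $\eta$ is $PC^2$ near $\bar x$.*

*(iii) There are an integer $q$ and a $C^2$ function $F$ on $R^n\times R^q$, strongly convex in $z$, such that*
$$\eta(x)=\min_{z\ge0}F(x,z)\quad\text{for all }x\text{ near }\bar x.$$

*Suppose these hold, and let $H$ be symmetric. Then $F$ can be chosen with $F(x,z)-\frac12x^THx$ strongly convex in $(x,z)$ if and only if $V-H$ is positive definite for every $V\in\partial_Bg(\bar x)$.*

*Proof.* Assume (iii). For $J\subseteq\{1,\dots,q\}$, let $z_J(x)$ minimize $F(x,\cdot)$ over the subspace of vectors supported in $J$. By the implicit function theorem, $z_J$ is $C^1$. The function $\eta_J(x)=F(x,z_J(x))$ has gradient $\nabla_xF(x,z_J(x))$, so it is $C^2$. Taking for $J$ the support of the constrained minimizer gives $\eta(x)=\eta_J(x)$. This proves (ii).

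Assume (ii). On each set $D_i$, the map $g$ equals the gradient of the $i$th piece, by continuity. This proves (i).

Partial minimization preserves strong convexity, so the condition on $H$ is necessary. It remains to construct $F$ from (i) and this condition, which some $H$ always satisfies. Subtract $\frac12x^THx$ and an affine function, and translate. We may then assume that $\bar x=0$, $\eta(0)=0$, $g(0)=0$, and that $\eta$ is strongly convex near $0$. We seek a strongly convex $F$.

Take the objects of Lemmas 5.1 and 5.2, and put
$$B(w,\tilde w)=w^TW(0)\tilde w-2c\,w^T\tilde w,\qquad\phi(w)=\tfrac12B(w,w),$$
$$K(w,\tilde w)=B(w,\tilde w)-\sum_k(t_k(0)-c)\,a_k\tilde b_k .$$
On $\mathcal Z\times\mathcal Z$ we have $\sum_ka_k\tilde b_k\le\frac12\|w-\tilde w\|^2$, so (14) implies (6) on $X\times X$. If $w,\tilde w$ lie in one convex cone of $X$, then $w+\tilde w\in\mathcal Z$, and so $K(w,\tilde w)=B(w,\tilde w)$. Proposition 4.1 therefore gives a $PL$ map $\zeta$ with
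$$\|\zeta(w)\|^2=2\phi(w)=K(w,w),\qquad\zeta(w)^T\zeta(\tilde w)\ge K(w,\tilde w)\qquad(w,\tilde w\in X).$$

Choose a complete simplicial fan such that $\zeta$ is linear on its cones and $X$ is a union of them. Let $v_j=(x^j,a^j,b^j)$ be the generators lying in $X$, and let $\lambda_j(\cdot)$ be their $PL$ coordinate functions. For a vector $\lambda$, put
$$U\lambda=\sum_j\lambda_jv_j,\qquad U_x\lambda=\sum_j\lambda_jx^j,\qquad F_1(\lambda)=(F_0-\phi)(U\lambda)+\tfrac12\Big\|\sum_j\lambda_j\zeta(v_j)\Big\|^2 .$$
Then $\nabla^2F_1(0)\succeq2c\,U^TU$.

Let $x$ be near $0$, and put $w=w(x)$ and $\lambda=\lambda(w)$. By (12), $F_1(\lambda)=\eta(x)$ and $\partial_jF_1(\lambda)=g(x)^Tx^j+\nu_j$, where
$$\nu_j=\big[\zeta(v_j)^T\zeta(w)-K(v_j,w)\big]+\sum_k\big(t_k(x)-t_k(0)+c\big)\,a_k^j\,u_k^-(x).$$
Both terms are nonnegative for $x$ near $0$. Summing with weights $\lambda_j$ gives
$$\nu\ge0,\qquad\lambda^T\nu=0.\tag{17}$$

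By Lemma 2.1, the functions $\lambda_j(\cdot)$ belong to a linear chain $\hat u$ on the space of vectors $w$. Let $z=(\hat a,\hat b)$ be the variables of this chain. Since $\lambda_j(\cdot)\ge0$, we regard $\lambda$ as a subvector of $\hat a$. Let $S(x,z)$ be the linear map consisting of $x-U_x\lambda$ and the left sides of the equations (4) for $\hat u$, evaluated at $w=U\lambda$. Let $G$ be a matrix with $Gw(x)=g(x)$. With the $\varepsilon_k$ of Lemma 2.2 for $\hat u$, define
$$F(x,z)=F_1(\lambda)+(GU\lambda)^T(x-U_x\lambda)+\sum_k\varepsilon_k\hat a_k\hat b_k+\tfrac\Lambda2\|S(x,z)\|^2 .$$

On $\ker S$, the Hessian form of $F$ at $0$ is at least $2c\|U\lambda\|^2+2\sum\varepsilon_k\hat a_k\hat b_k$. This is positive definite there by Lemma 2.2. Hence $\nabla^2F(0)$ is positive definite for large $\Lambda$. Let $Q$ be the second-order Taylor polynomial of $F$ at $0$, and let $\chi$ be a smooth cutoff equal to $1$ near $0$. For small $\delta$, the function $Q+\chi(\cdot/\delta)(F-Q)$ is strongly convex on the whole space and agrees with $F$ near $0$. We replace $F$ by it.

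Finally put $z(x)=(\hat u^+(w(x)),\hat u^-(w(x)))\ge0$. For $x$ near $0$ we have $S(x,z(x))=0$ and $F(x,z(x))=\eta(x)$. The second term of $F$ cancels $g(x)^Tx^j$ in the derivative with respect to $\lambda_j$. So $\nabla_zF(x,z(x))$ is the sum of $\nu$, placed in the coordinates $\lambda$, and the vector with entries $\varepsilon_k\hat b_k$ and $\varepsilon_k\hat a_k$. By (17) it is nonnegative and orthogonal to $z(x)$. Convexity shows that $z(x)$ minimizes $F(x,\cdot)$ over $z\ge0$. □

**Corollary 5.1.** *Let $\eta$ be the Moreau–Yosida regularization of a closed proper convex function $f$, and let $\varepsilon>0$. Then $g$ is $PC^1$ near $\bar x$ if and only if* (3) *holds near $\bar x$ for some $C^2$ function $F$ such that $F+\frac\varepsilon2\|x\|^2$ is strongly convex. If $g$ is $PC^1$ near $\bar x$ and all matrices in $\partial_Bg(\bar x)$ are positive definite, one can take $\varepsilon=0$. The positive definiteness holds in particular when $f$ is strongly convex.*

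*Proof.* The matrices in $\partial_Bg(\bar x)$ are positive semidefinite. Apply Theorem 5.1 with $H=-\varepsilon I$, or with $H=0$. If $f$ is strongly convex, then so is $\eta$. □

**Remark 5.1.** The corollary applies whenever piecewise smoothness has been obtained from (CRCQ), (AIPCQ) or (GAIPCQ). It also applies to programs with equality constraints or nonsmooth constraint functions, whenever $g$ is $PC^1$. It characterizes this property, but it is not a test that can be read off from the data of (1).

**Remark 5.2.** The implication (i)$\Rightarrow$(ii) is a Poincaré lemma for piecewise smooth gradients. It is not immediate, because the given pieces of $g$ need not be gradients, and their regions may have infinitely many components, each with its own constant of integration.

## 6. CONCLUSION

Piecewise smoothness of the Moreau–Yosida gradient is locally equivalent to the existence of a smooth formulation whose only constraints are $z\ge0$. When the generalized Hessians are positive definite, that formulation can be made jointly strongly convex. Several questions remain. We have not determined when $F$ can be jointly convex at a point with a singular generalized Hessian. The proof gives only a $C^2$ function $F$, even for smoother pieces. It also gives no useful bound on the number of added variables.
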